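# Smoothed Agnostic Learning of Halfspaces without Tail Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed analysis makes agnostic learning of halfspaces tractable when every projection of the input distribution has light tails. Earlier algorithms need this assumption because they use polynomial regression. Kou and Meka (2025), who introduced the model on the hypercube, asked whether it can be weakened. We show that a covariance bound suffices whenever the inputs come from a shallow sampler, which the learner neither knows nor inverts. For fixed noise rate and accuracy, we learn any function of a constant number of halfspaces in polynomial time under constant-degree samplers. We learn functions of polylogarithmically many halfspaces in quasi-polynomial time under $\mathsf{AC}^0$ samplers and hidden Markov models. Polynomial regression needs degree $\Omega(n^{1/4})$ already for samplers of degree two. Our algorithm computes a kernel from unlabeled data by semidefinite programming. It succeeds whenever the inputs are the image of some Markov chain that moves linear functions slowly and has few non-negligible eigenvalues.

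## 1 Introduction

Learning a halfspace under adversarial label noise is believed to be intractable for general input distributions (Daniely, 2016). The classical positive results restrict the marginal, approximate the target by a low-degree polynomial, and run $L_1$ regression (Kalai et al., 2008).

Chandrasekaran et al. (2024) enlarged the class of admissible marginals by comparing the learner with a classifier that sees a slightly perturbed input. Kou and Meka (2025) brought this idea to the hypercube. Let $\mathcal N_\sigma$, for $0<\sigma\le 1/2$, be the law of $n$ independent signs that each equal $-1$ with probability $\sigma$.

**Definition 1.1 (Smoothed Agnostic Learning).** For a class $\mathcal F$ and a distribution $\mathcal D$ on $\{\pm1\}^n\times\{\pm1\}$, let
$$\mathrm{opt}=\min_{f\in\mathcal F}\Pr[f(x)\ne y],\qquad \mathrm{opt}_\sigma=\min_{f\in\mathcal F}\Pr_{(x,y)\sim\mathcal D,\ z\sim\mathcal N_\sigma}[f(x\odot z)\ne y].$$
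A $\sigma$-smoothed learner outputs, with probability $1-\delta$, a hypothesis of error at most $\mathrm{opt}_\sigma+\epsilon$.

Kou and Meka learn one halfspace when every unit projection of $x$ has tails $2e^{-(t/\lambda)^{1+\alpha}}$ for some $\alpha>0$. Their open problems include heavier tails, several halfspaces, and smoothed input distributions.

Very simple distributions violate the tail condition. Take $x_{ijl}=a_ib_jc_l$ for independent uniform signs $a_i,b_j,c_l$. The covariance is the identity, yet the normalized sum of the coordinates has tails $\exp(-\Theta(t^{2/3}))$. Under tails of this kind, polynomials in a linear form cannot approximate its sign (Bun and Steinke, 2015). One could regress on the hidden signs instead. In general, however, the process that generates the data is unknown, and even a known process of constant locality can be one-way (Applebaum et al., 2006).

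**Our contribution.** We show that the learner only needs such a process to exist.

**Theorem 1.2 (Informal, see Theorem 4.8).** Suppose the $x$-marginal has covariance at most $\lambda I$ and is the output of an unknown sampler of polynomial size. Arbitrary Boolean functions of $k$ halfspaces can be learned in the $\sigma$-smoothed setting in time

- $n^{\mathrm{poly}(h\lambda k/\sigma\epsilon)}$, if each output bit has degree at most $h$ in the sampler's random seeds;
- $n^{\mathrm{poly}(\lambda k\log n/\sigma\epsilon)}$, if the sampler is an $\mathsf{AC}^0$ circuit or a hidden Markov model.

Nothing is assumed about moments beyond the second. The theorem extends to mixtures with arbitrary component means, and to arbitrary reweightings of bounded density. If the inputs themselves have undergone bit flips, the guarantee becomes $\mathrm{opt}+\epsilon$ (Corollary 4.9).

## 2 Related Work

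**Distributional Assumptions:** Halfspaces on the cube are agnostically learnable under product distributions (Kalai et al., 2008; Blais et al., 2010) and high-temperature Ising models (Chandrasekaran et al., 2026). For arbitrary marginals, Esfandiari and Hajiaghayi (2027) learn functions of halfspaces in time $2^{O(n/\log\log n)}$. Learning through a sampler goes back to Furst et al. (1991), and is developed by Binnendyk et al. (2022) for samplers that come with an inverter. Feng et al. (2026) learn $\mathsf{AC}^0$ under locally sampleable graphical models.

The work closest in spirit to ours is that of Kanade and Mossel (2015). They regress on eigenfunctions of a Markov chain that the learner can simulate. Our chain appears only in the analysis, and its states are never observed.

**Smoothed Analysis:** For Gaussian perturbations, Koehler and Wu (2025) sharpen the bounds of Chandrasekaran et al. (2024) through a quantitative form of Carleman's moment condition. Diakonikolas and Kane (2026) prove that polynomial regression is nearly optimal among statistical query algorithms for subgaussian marginals. They also observe that the known smoothed learners all rely on it.

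**Kernels and Commutators:** Semidefinite programs for choosing a kernel appear in Lanckriet et al. (2004), and diffusion kernels in Coifman and Lafon (2006). Diffusion maps join nearby sample points. Our samples typically contain no nearby pairs, and our kernel takes both signs. The idea of a low-rank operator that nearly commutes with given operators is borrowed from quasicentral approximate units (Arveson, 1977).

## 3 Preliminaries

A **sampler of size $s$** is a map $F:\Omega\to\{\pm1\}^n$ on a finite product probability space $(\Omega,\gamma)=\prod_j(\Omega_j,\gamma_j)$, with $n\le s$ and $\sum_j|\Omega_j|\le s$. The coordinates of $\omega\in\Omega$ are its seeds. Its covariance is that of $F(\omega)$.

Let $\Pi_i$ be the projection onto level $i$ of the Efron–Stein decomposition of $L^2(\gamma)$ (O'Donnell, 2014, Chapter 8). The range of $\Pi_{\le\ell}$ is spanned by the functions of at most $\ell$ seeds, and has dimension at most $s^\ell$. The sampler has **degree** at most $h$ if every $F_i$ lies in the range of $\Pi_{\le h}$. Multiplication by such an $F_i$ raises the level by at most $h$. By self-adjointness it also lowers the level by at most $h$.

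If each output is a decision tree of depth $h$ in the seeds, the degree is at most $h$. In particular, a hidden Markov model with polynomially many states has a sampler of polynomial size and degree $O(\log n)$. Draw the first and last states, and recursively draw the midpoint of each interval given its endpoints. Use one seed per interval and pair of endpoint states, and one emission seed per position and state.

The **sensitivity** of $F$ is the largest total influence of a unit linear form:
$$\Lambda(F)=\max_{|v|=1}\sum_i i\,\|\Pi_i\langle v,F\rangle\|^2=\max_{|v|=1}\sum_j\mathbb E\,\mathrm{Var}_{\omega_j}\langle v,F\rangle .$$
A sampler of degree $h$ and covariance at most $\lambda I$ has $\Lambda(F)\le h\lambda$.

The noise operator $P_t=\sum_ie^{-ti}\Pi_i$ resamples each seed with probability $1-e^{-t}$. If $\omega'$ is obtained from $\omega$ in this way, the covariance is at most $\lambda I$, and $|v|=1$, then
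$$\mathbb E\langle v,F(\omega')-F(\omega)\rangle^2=2\sum_i(1-e^{-ti})\|\Pi_i\langle v,F\rangle\|^2\le2\min\{t\Lambda(F),\lambda\}.\tag{1}$$

We use two classical results.

**Lemma 3.1 (Linial et al., 1993).** A Boolean function computed by an $\mathsf{AC}^0$ circuit of size $s$ and depth $d$ has Fourier weight at most $s^{-2}$ above degree $O(\log s)^d$.

**Lemma 3.2 (Kolmogorov–Rogozin; Rogozin, 1961).** Let $\mathcal Q(X,l)=\sup_t\Pr[t\le X\le t+l]$. There is an absolute constant $C_0\ge1$ such that, for independent $X_i$ and $0<l_i\le1$,
$$\mathcal Q\Big(\sum_iX_i,1\Big)\le C_0\Big(\sum_il_i^2\big(1-\mathcal Q(X_i,l_i)\big)\Big)^{-1/2}.$$

**Notation.** We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The coordinatewise product is $\odot$, and $u_+=\max(u,0)$. The marginal of $\mathcal D$ is $\mathcal D_x$. The relation $\mathcal D_x\le B\mathcal D_0$ is meant pointwise. The class $\mathcal F_k$ consists of all Boolean functions of $k$ halfspaces with arbitrary real weights. The bounds $h,\lambda,\Lambda,L,B$ are at least 1, and $\epsilon\le1/2$.

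## 4 Technical Overview

The algorithm looks for a matrix $T$ on the sample that has small Frobenius norm, has row sums mostly at least one, and nearly commutes with multiplication by every linear function. Any such matrix approximately reproduces smoothed halfspaces (Sections 4.2 and 4.3). Such a matrix exists when the data come from a shallow sampler (Section 4.4).

### 4.1 High-Level Approach via a Learned Kernel

Given unlabeled points $x^1,\dots,x^N$, the variables are a symmetric $N\times N$ matrix $T$ and positive semidefinite $n\times n$ matrices $M_1,\dots,M_N$. Write $\mu_a=\sum_bT_{ab}$. We minimize
$$\mathrm{val}(T)=\frac1N\sum_a(1-\mu_a)_+$$
subject to
$$\|T\|_F^2\le R,\tag{P1}$$
$$\frac1N\sum_aM_a\preceq\eta^2I,\tag{P2}$$
$$\sum_b\Big(\sum_aT_{ba}\langle v_a,x^b-x^a\rangle\Big)^2\le\sum_av_a^\top M_av_a\quad\text{for all }v_1,\dots,v_N\in\mathbb R^n.\tag{P3}$$

Here $M_a$ plays the role of the second moment of a small random step from $x^a$. Only the average of the $M_a$ is bounded, which leaves room for heavy tails.

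Put $J_{b,(a,i)}=T_{ba}(x^b_i-x^a_i)$. By Schur complements, (P3) is the linear matrix inequality
$$\begin{pmatrix}\bigoplus_aM_a&J^\top\\ J&I\end{pmatrix}\succeq0 .$$
The feasible set is bounded and contains a ball of radius $\eta^2/\mathrm{poly}(nN)$ around $T=0$, $M_a=\eta^2I/2$. The ellipsoid method therefore finds a feasible point within $\epsilon$ of the optimum in deterministic polynomial time.

**Algorithm 1.** Draw labeled examples $(x^a,y^a)_{a\le N}$, a uniform index $\tau\in[N]$, and a uniform threshold $\theta\in[-1,1]$. Output the following hypothesis. On input $x$:

1. Replace $x^\tau$ by $x$ and solve the program.
2. Form the feature vectors $\varphi_a=T_{a,\cdot}/\max(1,\mu_a)\in\mathbb R^N$.
3. Starting from $c_1=0$, set $c_{a+1}=c_a-\sqrt{N/R}\ \mathrm{sign}(\langle c_a,\varphi_a\rangle-y^a)\,\varphi_a$ for $a<\tau$.
4. Return $\mathrm{sign}(\langle c_\tau,\varphi_\tau\rangle-\theta)$.

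In terms of the bounds $L,B,r$ introduced below, the parameters are
$$\eta=\frac\epsilon L,\qquad R=\frac{4B^2r}{\epsilon^2},\qquad N=\Big\lceil\frac{100B^2n^2r^2}{\epsilon^5}\Big\rceil,\qquad\beta=\frac{\epsilon^2}{4B^{3/2}L}.\tag{2}$$

### 4.2 From Bit Flips to Smooth Functions

**Definition 4.1.** A function $\phi$ is **$L$-smooth** if $\phi(x)=\mathbb E_{g\sim N(0,I_p)}G(Ux+g)$ for some $p$, some measurable $G:\mathbb R^p\to[-1,1]$, and some $U\in\mathbb R^{p\times n}$ with $\|U\|_F\le L$.

**Lemma 4.2.** For every $f\in\mathcal F_k$ there is an $L$-smooth $\phi$ with $L^2=\tilde O(k^3/\sigma\epsilon^2)$ such that, for every $x\in\{\pm1\}^n$,
$$\mathbb E_{z\sim\mathcal N_\sigma}|f(x\odot z)-\phi(x\odot z)|\le\epsilon.$$

As in the critical index analysis of Kou and Meka, each weight vector is split into a head and a tail. Each halfspace receives its own rows of $U$, so the $k$ splittings need not be compatible.

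### 4.3 From Commutators to Approximation

Let $A=\mathrm{diag}(\langle w,x^a\rangle)$. Constraints (P2) and (P3) bound the commutator $[A,T]$. The identity
$$[e^{iA},T]=i\int_0^1e^{i(1-u)A}[A,T]e^{iuA}\,du$$
transfers this bound to $e^{iA}$. No power of $A$ is taken, so no higher moment appears. Fourier analysis then gives the following statement, which holds for every point set.

**Lemma 4.3 (Soundness).** Let $T$ be feasible, let $\phi$ be $L$-smooth, and let $c^*=(\phi(x^a))_{a\le N}$. Then
$$\frac1N\sum_a|\langle c^*,\varphi_a\rangle-\phi(x^a)|\le\eta L+\mathrm{val}(T).$$

### 4.4 From the Sampler to the Sample

Let $(\Omega,\gamma)$ be any finite probability space, and let $F:\Omega\to\{\pm1\}^n$. For an operator $P$ on $L^2(\gamma)$, define the vector-valued commutator
$$\mathcal C(P)q=P(Fq)-F\cdot Pq.$$
Let $\mathcal A$ be a linear map from real functions to $\mathbb R^n$-valued functions on $\Omega$. We write $\|\mathcal A\|_*\le\beta$ if there are positive semidefinite matrices $\Gamma_\omega$ and positive semidefinite quadratic forms $Q_\omega$ such that, for all $v,q,\omega$,
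$$\langle v,\mathcal Aq(\omega)\rangle^2\le v^\top\Gamma_\omega v\cdot Q_\omega(q),\qquad\mathbb E_\gamma\Gamma_\omega\preceq\beta I,\qquad\mathbb E_\gamma Q_\omega(q)\le\beta\|q\|^2.\tag{3}$$

**Definition 4.4.** A distribution is **$(\beta,r)$-diffusive** if it is the law of $F(\omega)$ for some $(\Omega,\gamma,F)$ that admits a self-adjoint positive semidefinite Markov operator $P$ and a self-adjoint contraction $P_0$ with
$$\mathrm{rank}\,P_0\le r,\qquad\|P-P_0\|\le\beta,\qquad\|\mathcal C(P_0)\|_*\le\beta.$$

The chain $P$ cannot be restricted to a small sample, because one step almost always leaves the sample. Condition (3) does pass to the sample. It consists of a pointwise inequality and two averages of quadratic forms, and only a space of dimension $O(nr)$ is relevant to them.

**Lemma 4.5 (Completeness).** Use the parameters (2). If $\mathcal D_x\le B\mathcal D_0$ for a $(\beta,r)$-diffusive $\mathcal D_0$, then the expected optimum of the program on $N$ independent points from $\mathcal D_x$ is at most $4\epsilon$.

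**Lemma 4.6 (Diffusive distributions).** Let $0<\beta\le1/2$.

1. Let $P$ be a self-adjoint positive semidefinite Markov operator with at most $r$ eigenvalues above $\beta/(4\sqrt n)$. Suppose a stationary step satisfies $\mathbb E\langle v,F(\omega')-F(\omega)\rangle^2\le\beta^2/4$ for all unit $v$. Then the law of $F$ is $(\beta,r)$-diffusive.
2. A sampler of size $s$ and sensitivity at most $\Lambda$ is $(\beta,s^\ell)$-diffusive with $\ell=O(\Lambda\beta^{-2}\log(n/\beta))$.
3. A sampler of size $s$, degree at most $h$ and covariance at most $\lambda I$ is $(\beta,s^\ell)$-diffusive with $\ell=O(h^2\lambda\beta^{-2}\log(h\lambda/\beta))$.
4. A mixture of $W$ distributions that are each $(\beta,r)$-diffusive is $(\beta,Wr)$-diffusive.

### 4.5 Results

The general guarantee does not mention product spaces.

**Theorem 4.7.** Let $\mathcal D_x\le B\mathcal D_0$, where $\mathcal D_0$ is $(\beta,r)$-diffusive and $\beta$ is as in (2). There is an algorithm that, given $L,B,r,\epsilon,\delta$, outputs with probability $1-\delta$ a hypothesis of error at most
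$$\inf_{\phi\ L\text{-smooth}}\tfrac12\,\mathbb E_{\mathcal D}|\phi(x)-y|+6\epsilon.$$
Its sample size, running time and evaluation time are $\mathrm{poly}(n,r,B,L,1/\epsilon,\log(1/\delta))$.

Our main theorem follows by combining this with Lemmas 4.2 and 4.6.

**Theorem 4.8.** There is $K=\tilde O(B^3k^3/\sigma\epsilon^6)$ with the following property. Let $\mathcal D_x\le B\mathcal D_0$, where $\mathcal D_0$ is a mixture of $W$ unknown samplers of size $s$. Assume one of the following.

- **(a)** Each has degree at most $h$ and covariance at most $\lambda I$. Set $\ell=\tilde O(h^2\lambda K)$.
- **(b)** Each has sensitivity at most $\Lambda$. Set $\ell=O(\Lambda K\log(nK))$.
- **(c)** Each is an $\mathsf{AC}^0$ circuit of size $s$ and depth $d$ on uniform bits, with covariance at most $\lambda I$. Set $\ell=O(\log s)^d\lambda K\log(nK)$.

Then, given only these numerical bounds, $\mathcal F_k$ can be learned to error $\mathrm{opt}_\sigma+\epsilon$ with probability $1-\delta$, using $\mathrm{poly}(Ws^\ell,\log(1/\delta))$ samples and time.

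Case (b) allows samplers of any computational complexity.

**Corollary 4.9 (Smoothed inputs).** Suppose $\mathcal D_x$ is the law of $x\odot z$, where the law of $x$ satisfies the hypotheses of Theorem 4.8 and $z\sim\mathcal N_\sigma$ is independent of $x$. Then $\mathcal F_k$ can be learned to error $\mathrm{opt}+\epsilon$ within the same bounds.

Polynomial approximation cannot give these results, even for one halfspace.

**Proposition 4.10.** There is a constant $c>0$ such that, for all large $n$, some $\mathcal D$ has the following properties. Its marginal comes from a sampler of polynomial size, degree two and covariance $O(1)\cdot I$. For halfspaces, $\mathrm{opt}_\sigma\le1/2-c$ for all $\sigma\le1/4$. Nevertheless, $\mathbb E[y\,p(x)]=0$ for every polynomial $p$ of degree at most $cn^{1/4}$.

**Table 1.** Agnostic learning on $\{\pm1\}^n$ for fixed $k,\sigma,\epsilon$ and fixed distributional constants. Samplers have polynomial size.

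| Work | Marginal | Halfspaces | Benchmark | Time |
|---|---|---|---|---|
| Blais et al. (2010) | Product | $k$ | $\mathrm{opt}$ | $\mathrm{poly}(n)$ |
| Chandrasekaran et al. (2026) | High-temperature Ising | $k$ | $\mathrm{opt}$ | $\mathrm{poly}(n)$ |
| Esfandiari and Hajiaghayi (2027) | Arbitrary | $k$ | $\mathrm{opt}$ | $2^{O(n/\log\log n)}$ |
| Kou and Meka (2025) | Strictly sub-exponential | 1 | $\mathrm{opt}_\sigma$ | $\mathrm{poly}(n)$ |
| **This work** | Bounded covariance, constant degree | $k$ | $\mathrm{opt}_\sigma$ | $\mathrm{poly}(n)$ |
| **This work** | Bounded covariance, $\mathsf{AC}^0$ or hidden Markov | $k$ | $\mathrm{opt}_\sigma$ | $n^{\mathrm{polylog}(n)}$ |

## 5 Conclusion and Open Problems

For data produced by a shallow sampler, two moments are enough for smoothed agnostic learning, and the learner need not recover the sampler. The guarantee can also be checked from unlabeled data. By inequality (6) below, for any marginal, the expected value of the program controls the excess error.

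We have not shown that a covariance bound suffices by itself. Our hypothesis is incomparable with that of Kou and Meka, since a light-tailed distribution need not have a shallow sampler. Whether every marginal of bounded covariance admits a quasi-polynomial learner remains open. We also do not know whether the covariance bound can be dropped for shallow samplers. Finally, our hypothesis solves a semidefinite program for each prediction, and a proper learner would be preferable.

## A Smooth Approximation of Functions of Halfspaces

**Proof of Lemma 4.2.** Let $H=\lceil64C_0^2k^2/\sigma\epsilon^2\rceil$ and $a=\sqrt{2\ln(8kH/\epsilon)}$. Write $\tilde x=x\odot z$. We treat each halfspace $\mathrm{sign}(\langle w,\cdot\rangle-\theta)$ separately.

If $w$ has at most $H$ nonzero entries, call all of them the head. Otherwise, by continuity, we can rescale $(w,\theta)$ by a positive factor so that $\sum_i\min(w_i^2,1)=H$. The head is then $\{i:|w_i|>1\}$, and the tail vector $u$ is $w$ with its head entries set to zero. The head has at most $H$ elements, and $|u|^2\le H$.

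Give $U$ one row $ae_i$ for each head coordinate, and the row $u$ in the second case. Over all $k$ halfspaces,
$$\|U\|_F^2\le kH(1+a^2)=\tilde O(k^3/\sigma\epsilon^2).$$
On input $U\tilde x+g$, the function $G$ estimates each head coordinate by $\mathrm{sign}(a\tilde x_i+g_i)$. It estimates each tail sum by the corresponding entry $\langle u,\tilde x\rangle+g_0$. It then evaluates the halfspaces and $f$ on these estimates.

Some head coordinate is misread with probability at most $kHe^{-a^2/2}=\epsilon/8$. If none is, a halfspace can be evaluated wrongly only in the second case, and only when $|\langle w,\tilde x\rangle-\theta|\le|g_0|$.

Apply Lemma 3.2 to the nonzero terms $X_i=w_ix_iz_i$ with $l_i=\min(|w_i|,1)$. The two values of $X_i$ are $2|w_i|>l_i$ apart, so $1-\mathcal Q(X_i,l_i)=\sigma$. Hence $\langle w,\tilde x\rangle$ falls in any unit interval with probability at most $C_0/\sqrt{\sigma H}$. It follows that
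$$\Pr\big[|\langle w,\tilde x\rangle-\theta|\le|g_0|\big]\le\frac{C_0\,\mathbb E(2|g_0|+1)}{\sqrt{\sigma H}}\le\frac{3\epsilon}{8k}.$$
By a union bound, $G(U\tilde x+g)\ne f(\tilde x)$ with probability at most $\epsilon/2$. Therefore $\mathbb E_z|f(\tilde x)-\phi(\tilde x)|\le\epsilon$. ∎

## B Analysis of the Semidefinite Program

### B.1 Proof of Lemma 4.3

**Step 1: exponentials.** Fix $w\in\mathbb R^n$ and $\zeta\in[-1,1]^N$, and let $\alpha_a=\langle w,x^a\rangle$. We claim that
$$\sum_b\Big|\sum_aT_{ba}\zeta_a\big(e^{i\alpha_b}-e^{i\alpha_a}\big)\Big|^2\le N\eta^2|w|^2.\tag{4}$$
We have
$$e^{i\alpha_b}-e^{i\alpha_a}=i(\alpha_b-\alpha_a)\int_0^1e^{i(1-u)\alpha_b}e^{iu\alpha_a}\,du.$$
By Jensen's inequality, the left side of (4) is at most
$$\int_0^1\sum_b\Big|\sum_aT_{ba}\,\zeta_ae^{iu\alpha_a}\langle w,x^b-x^a\rangle\Big|^2du.$$
Apply (P3) with $v_a=\zeta_a\cos(u\alpha_a)w$ and with $v_a=\zeta_a\sin(u\alpha_a)w$, and add the two inequalities. The integrand is at most $\sum_aw^\top M_aw$. Now (P2) gives (4).

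**Step 2: Gaussian windows.** Let $\psi(t)=(2\pi)^{-p/4}e^{-|t|^2/4}$ and $\psi_a(t)=\psi(t-Ux^a)$. These are unit vectors in $L^2(\mathbb R^p)$, and $c^*_a=\int G\psi_a^2$. Define
$$\Psi_b(\zeta)=\sum_aT_{ba}\zeta_a(\psi_b-\psi_a).$$
The unitary Fourier transform of $\psi_a$ is $e^{-i\langle U^\top\xi,x^a\rangle}\hat\psi(\xi)$, and $|\hat\psi|^2$ is the density of $N(0,I_p/4)$. By Plancherel's theorem and (4),
$$\sum_b\|\Psi_b(\zeta)\|^2\le N\eta^2\,\mathbb E_{\xi\sim N(0,I_p/4)}|U^\top\xi|^2\le N\eta^2L^2/4.$$
Hence $\sum_b\|\Psi_b(\zeta)\|\le N\eta L/2$ for every $\zeta\in[-1,1]^N$.

**Step 3: smooth functions.** We have $c_b^*-c_a^*=\int G\,(\psi_b+\psi_a)(\psi_b-\psi_a)$. Since $T$ is symmetric,
$$\sum_{a,b}\zeta_bT_{ba}(c^*_b-c^*_a)=\sum_b\zeta_b\int G\psi_b\Psi_b(\mathbf 1)-\sum_a\int G\psi_a\Psi_a(\zeta)\le N\eta L.$$
Maximizing over $\zeta$ gives $\sum_b|\mu_bc^*_b-(Tc^*)_b|\le N\eta L$. Finally, $|c_b^*|\le1$, so
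$$\Big|\frac{(Tc^*)_b}{\max(1,\mu_b)}-c^*_b\Big|\le|(Tc^*)_b-\mu_bc^*_b|+(1-\mu_b)_+.$$
Averaging over $b$ proves the lemma. ∎

### B.2 Proof of Lemma 4.5

Take $(\Omega,\gamma,F,P,P_0)$ from Definition 4.4, and take $\Gamma_\omega,Q_\omega$ from (3) for $\mathcal C(P_0)$. Let $\varrho(\omega)=\mathcal D_x(F(\omega))/\mathcal D_0(F(\omega))$. Then $0\le\varrho\le B$ and $\|\varrho\|^2\le B$. We may assume that $x^a=F(\omega_a)$ for independent $\omega_a\sim\varrho\gamma$.

Inner products below are in $L^2(\gamma)$, and $P_0(\omega,\omega')$ denotes the kernel of $P_0$ with respect to $\gamma$. Let $V_0$ be the range of $P_0$, and let $V=V_0+\sum_iF_iV_0$. Then $\dim V\le(n+1)r$.

**Step 1: concentration.** Fix an orthonormal basis of $V$. Let $Z(\omega)$ be block diagonal, with three blocks: the form $q\mapsto q(\omega)^2$ on $V$, the form $Q_\omega/\beta$ on $V$, and the matrix $\Gamma_\omega/\beta$. It is positive semidefinite of order $m\le5nr$, and $\mathbb E_{\varrho\gamma}Z\preceq BI$.

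Put $\kappa=\epsilon^4/(4B^2)$, and call $\omega$ *good* if $\mathrm{tr}\,Z(\omega)\le Bm/\kappa$. A sample point is bad with probability at most $\kappa$. Moreover,
$$\mathbb E_{\varrho\gamma}\big[\mathbf 1_{\rm good}\|Z\|_F^2\big]\le\mathbb E_{\varrho\gamma}\big[\mathbf 1_{\rm good}(\mathrm{tr}\,Z)^2\big]\le B^2m^2/\kappa.$$
By Chebyshev's inequality in Frobenius norm, the event
$$\mathcal E:\qquad\frac1N\sum_{a\text{ good}}Z(\omega_a)\preceq2B\,I$$
fails with probability at most $m^2/(\kappa N)\le\epsilon$.

Define $S:V\to\mathbb R^N$ by $(Su)_a=\mathbf 1_{a\text{ good}}\,u(\omega_a)/\sqrt N$. On $\mathcal E$ we have $\|S\|^2\le2B$.

**Step 2: a feasible point.** Assume $\mathcal E$, and set
$$T_{ab}=\frac{P_0(\omega_a,\omega_b)}{\epsilon N}\,\mathbf 1_{a,b\text{ good}},\qquad M_a=\frac{4B^2\beta}{\epsilon^2}\,\Gamma_{\omega_a}\mathbf 1_{a\text{ good}}.$$
The matrix $T=\epsilon^{-1}SP_0S^*$ has rank at most $r$ and norm at most $2B/\epsilon$. This gives (P1). The third block of $Z$ gives (P2), because $8B^3\beta^2/\epsilon^2\le\eta^2$.

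For (P3), take a unit vector $g\in\mathbb R^N$ and let $q=S^*g/\sqrt N\in V$. Then $\|q\|^2\le2B/N$, and
$$\langle q,u\rangle=\frac1N\sum_{b\text{ good}}g_bu(\omega_b)\qquad\text{for all }u\in V.$$
The function $u=P_0(\omega_a,\cdot)\,\langle v_a,F(\cdot)-F(\omega_a)\rangle$ belongs to $V$. So, for good $a$,
$$\sum_bg_bT_{ba}\langle v_a,x^b-x^a\rangle=\frac1\epsilon\big\langle v_a,\mathcal C(P_0)q(\omega_a)\big\rangle.$$
For bad $a$ the left side is zero. The second block of $Z$ gives
$$\sum_{a\text{ good}}Q_{\omega_a}(q)\le2BN\beta\|q\|^2\le4B^2\beta.$$
Summing over $a$, and using (3) and Cauchy–Schwarz, we obtain
$$\sum_bg_b\sum_aT_{ba}\langle v_a,x^b-x^a\rangle\le\Big(\sum_av_a^\top M_av_a\Big)^{1/2}.$$
Taking the supremum over $g$ proves (P3).

**Step 3: the objective.** We first show that $P\varrho$ is rarely small. Let $A=\{P\varrho<\epsilon\}$, and let $\pi=\mathbb E_\gamma[\varrho\mathbf 1_A]$ be its probability under $\varrho\gamma$. Then
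$$\epsilon\pi\ge\langle\varrho\mathbf 1_A,P\varrho\rangle\ge\langle\varrho\mathbf 1_A,P(\varrho\mathbf 1_A)\rangle\ge\pi^2.$$
The second inequality holds because $P$ preserves nonnegativity. The third holds because $P$ is positive semidefinite and fixes constants. Thus $\pi\le\epsilon$.

For good $a$ we have $\mu_a=\hat u(\omega_a)/\epsilon$, where
$$\hat u=\frac1N\sum_{b\text{ good}}P_0(\cdot,\omega_b)\in V.$$
The mean of $\hat u$ is $P_0(\varrho\mathbf 1_{\rm good})$. Bounding its bias and variance gives
$$\mathbb E\|\hat u-P_0\varrho\|^2\le B\kappa+Br/N\le2B\kappa.$$
For every $a$,
$$(1-\mu_a)_+\le\mathbf 1_{a\text{ bad}}+\mathbf 1_A(\omega_a)+\frac{|P\varrho-P_0\varrho|(\omega_a)}\epsilon+\mathbf 1_{a\text{ good}}\frac{|\hat u-P_0\varrho|(\omega_a)}\epsilon.\tag{5}$$
The first three terms have expectations at most $\kappa$, $\epsilon$ and $\beta\|\varrho\|^2/\epsilon\le\epsilon/4$, respectively. On $\mathcal E$, the average of the last term over $a$ is at most $\sqrt{2B}\,\|\hat u-P_0\varrho\|/\epsilon$. This bound has expectation at most $2B\sqrt\kappa/\epsilon=\epsilon$.

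Hence $\mathbb E[\mathrm{val}(T)\mathbf 1_{\mathcal E}]\le3\epsilon$. Outside $\mathcal E$, the solution $T=0$ has value 1. The expected optimum is therefore at most $4\epsilon$. ∎

### B.3 Proof of Lemma 4.6

Rescaling $\Gamma$ and $Q$ reciprocally shows that only the product of the two averaged bounds in (3) matters. We record three consequences.

**(i)** The quantity $\|\cdot\|_*$ is homogeneous and subadditive. For subadditivity, add the $\Gamma$'s, add the $Q$'s, and use Cauchy–Schwarz. Also, $\|\mathcal A\Pi\|_*\le\|\mathcal A\|_*$ for every orthogonal projection $\Pi$.

**(ii)** For a self-adjoint Markov operator $P$,
$$\mathcal C(P)q(\omega)=\mathbb E\big[(F(\omega')-F(\omega))\,q(\omega')\mid\omega\big].$$
Let $\Gamma_\omega$ be the conditional second moment matrix of $F(\omega')-F(\omega)$, and let $Q_\omega(q)=P(q^2)(\omega)$. Cauchy–Schwarz and stationarity give
$$\|\mathcal C(P)\|_*^2\le\max_{|v|=1}\mathbb E\langle v,F(\omega')-F(\omega)\rangle^2.$$

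**(iii)** For any operator $\Delta$, we have $\|\mathcal C(\Delta)\|_*\le2\sqrt n\,\|\Delta\|$. To see this, take $\Gamma_\omega=I$ and $Q_\omega(q)=|\mathcal C(\Delta)q(\omega)|^2$, and use $|F_i|=1$.

**Part 1.** Let $P_0$ be the spectral truncation of $P$ to eigenvalues above $\beta/(4\sqrt n)$. By (i)–(iii),
$$\|\mathcal C(P_0)\|_*\le\|\mathcal C(P)\|_*+\|\mathcal C(P-P_0)\|_*\le\beta/2+\beta/2.$$

**Part 2.** Apply Part 1 to $P_t$ with $t=\beta^2/(8\Lambda)$, using (1). Only levels up to $t^{-1}\ln(4\sqrt n/\beta)$ survive the truncation.

**Part 3.** Here we avoid the factor $\sqrt n$ in (iii). Let $t=\beta^2/(8h\lambda)$ and $\ell\ge2h$. Put $P_0=P_t\Pi_{\le\ell}$ and $\Delta=P_t-P_0$.

Multiplication by $F$ moves levels by at most $h$. So $\mathcal C(P_0)$ vanishes on levels above $\ell+h$, and $\mathcal C(\Delta)$ vanishes on levels up to $\ell-h$. Writing $\Pi$ for the projection onto the levels in $(\ell-h,\ell+h]$, we get
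$$\mathcal C(P_0)=\mathcal C(P_t)\Pi_{\le\ell+h}-\mathcal C(\Delta)\Pi.$$
The last term depends only on the action of $\Delta$ on the $4h$ levels in $I=(\ell-2h,\ell+2h]$.

Let $c(y)=\sum_{j<4h}c_jy^j$ be the polynomial with $c(e^{-i/\ell})=e^{-ti}\mathbf 1_{i>\ell}$ for all $i\in I$. The nodes lie in $[e^{-2},1]$ and are at least $e^{-2}/\ell$ apart. Lagrange's formula gives
$$\sum_j|c_j|\le2h\,e^{-t\ell}(2e^2\ell)^{4h-1}\le e^{-t\ell}(15\ell)^{4h}.$$
On the levels in $I$, the operator $\Delta$ equals $c_0\,\mathrm{Id}+\sum_{j\ge1}c_jP_{j/\ell}$. The identity has zero commutator. By (1), (i) and (ii),
$$\|\mathcal C(P_0)\|_*\le\beta/2+e^{-t\ell}(15\ell)^{4h}\sqrt{2\lambda}.$$
The second term is at most $\beta/2$ for some $\ell=O(h^2\lambda\beta^{-2}\log(h\lambda/\beta))$. For this $\ell$ we also have $\|\Delta\|\le e^{-t\ell}\le\beta$.

**Part 4.** Take the disjoint union of the underlying spaces, weighted by the mixture probabilities. Let $P$ and $P_0$ be block diagonal. Condition (3) holds block by block, and the ranks add. ∎

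## C Proofs of the Main Results

### C.1 Proof of Theorem 4.7

Fix an $L$-smooth $\phi$. Consider running the update in Step 3 through all $N$ examples. It is online gradient descent (Zinkevich, 2003) on the convex losses $l_a(c)=|\langle c,\varphi_a\rangle-y^a|$, with step size $\alpha=\sqrt{N/R}$. Convexity gives
$$l_a(c_a)-l_a(c^*)\le\frac{|c_a-c^*|^2-|c_{a+1}-c^*|^2}{2\alpha}+\frac\alpha2|\varphi_a|^2.$$
We have $|c^*|^2\le N$, and (P1) gives $\sum_a|\varphi_a|^2\le R$. The right sides therefore sum to at most $\sqrt{NR}\le\epsilon N$. By Lemma 4.3 and $\eta L=\epsilon$,
$$\frac1N\sum_al_a(c_a)\le\frac1N\sum_a|\phi(x^a)-y^a|+2\epsilon+\mathrm{val}(T).$$

Now insert a fresh test example at position $\tau$. The resulting sequence is i.i.d. and independent of $\tau$, and the prediction does not use the test label. Over the choice of $\theta$, the prediction is wrong with probability at most $l_\tau(c_\tau)/2$. So, for every distribution $\mathcal D$, the hypothesis of Algorithm 1 satisfies
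$$\mathbb E[\mathrm{error}]\le\tfrac12\mathbb E|\phi(x)-y|+\epsilon+\tfrac12\mathbb E\,\mathrm{val}(T).\tag{6}$$

By Lemma 4.5 and the accuracy of the solver, $\mathbb E\,\mathrm{val}(T)\le5\epsilon$. Let $e^*\le1$ be the infimum in the theorem. The expected error is then at most $e^*+4\epsilon$. By Markov's inequality, one run has error at most $e^*+5\epsilon$ with probability at least $\epsilon/6$.

Make $O(\epsilon^{-1}\log(2/\delta))$ independent runs. Estimate the error of each to within $\epsilon/2$ on fresh examples, and return the best. ∎

### C.2 Proofs of Theorem 4.8 and Corollary 4.9

Case (c) reduces to case (b). Take $h=O(\log s)^d$ from Lemma 3.1. For a unit vector $v$,
$$\|\Pi_{>h}\langle v,F\rangle\|^2\le\sum_i\|\Pi_{>h}F_i\|^2\le n/s^2.$$
No level exceeds $s$, so $\Lambda(F)\le h\lambda+1$.

Apply Lemma 4.2 and Theorem 4.7 with accuracy $\epsilon/7$, and let $K=\beta^{-2}$. By Lemma 4.6, $\mathcal D_0$ is $(\beta,Ws^\ell)$-diffusive. Let $f$ attain $\mathrm{opt}_\sigma$, and let $\phi$ be its smooth approximation. Then
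$$\mathbb E_z\,\tfrac12\mathbb E_{\mathcal D}|\phi(x\odot z)-y|\le\mathrm{opt}_\sigma+\epsilon/14.$$
Some fixed $z$ achieves this bound. The function $x\mapsto\phi(x\odot z)$ is $L$-smooth, with matrix $U\,\mathrm{diag}(z)$. Theorem 4.8 follows.

For the corollary, replace each sampler $F$ by $F(\omega)\odot z$. Its size is at most $3s$. Its degree, covariance bound and sensitivity each grow by at most one. For the covariance, condition on $\omega$. For the sensitivity, the old seeds contribute at most $\Lambda$ for every $z$, and the new seed $z_i$ contributes at most $v_i^2$. Flipping bits also preserves mixtures and the density bound $B$.

Let $f$ attain $\mathrm{opt}$. Lemma 4.2 now gives $\mathbb E_{\mathcal D_x}|f-\phi|\le\epsilon/7$, so Theorem 4.7 yields error at most $\mathrm{opt}+\epsilon$. ∎

### C.3 Proof of Proposition 4.10

We adapt the dual polynomial of Špalek (2008). Let $a$ be a large constant, and put
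$$M=\big\lfloor(\sqrt n/a)^{1/2}\big\rfloor,\qquad \mathcal S=\{j^2:0\le j\le M\}\cup\{2,3,5\}.$$
For $t\in\mathcal S$, let $\nu(t)$ be a common positive multiple of $\prod_{t'\in\mathcal S\setminus\{t\}}(t'-t)^{-1}$, normalized so that $\sum_t|\nu(t)|=1$. These are divided-difference weights, so they annihilate all polynomials of degree at most $M$.

For $1\le j\le M$,
$$\prod_{0\le i\le M,\ i\ne j}|j^2-i^2|=\tfrac12(M+j)!\,(M-j)!\ge\tfrac12M!^2.$$
For $j=0$ the product equals $M!^2$. For $t\in\{2,3,5\}$ we have $\prod_{0\le i\le M}|t-i^2|=\Theta(M!^2)$. The three extra nodes contribute a further factor $\Theta(j^6)$ at $t=j^2$ with $j\ge1$. Consequently,
$$\nu(0)=\Omega(1),\qquad|\nu(j^2)|=O(j^{-6}),\qquad\sum_t|\nu(t)|\,t^2=O(1),$$
with constants independent of $a$.

Draw $t\sim|\nu|$, set $y=\mathrm{sign}\,\nu(t)$, and draw the $x_i$ independently with mean $at/\sqrt n$. Use one seed for $t$ and one seed for each pair $(i,t)$. Each output is then a decision tree of depth two. The covariance is at most $(1+a^2\mathbb Et^2)I$. If $\deg p\le M$, then $\mathbb E[p(x)\mid t]$ is a polynomial in $t$ of degree at most $M$. Hence $\mathbb E[y\,p(x)]=0$.

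Since $\sum_t\nu(t)=0$, the rule that predicts $+1$ exactly when $t=0$ has error $1/2-\nu(0)$. Consider the halfspace
$$\mathrm{sign}\Big(\frac{(1-2\sigma)a}{2}-\frac1{\sqrt n}\sum_ix_i\Big).$$
By Hoeffding's inequality, its value on the flipped input disagrees with that rule with probability at most $e^{-a^2/32}$. Choosing $a$ so that this is at most $\nu(0)/2$ completes the proof. ∎
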